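\documentclass[12pt]{article}

\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \cE {\mathcal E}
\def \cL {\mathcal L}
\def \Var {\mathrm{Var}}
\def \Id {\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Spectral Gap from a Two-Spin Identity: An Elementary Proof for High-Temperature Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eldan, Koehler and Zeitouni: if the interaction matrix $J$ of an Ising model is positive semidefinite and $\|J\|_{OP}<1$, then for every external field the continuous time Glauber dynamics has spectral gap at least $1-\|J\|_{OP}$. The proof consists of solving one finite linear system, recognizing a sum over two spins as a square, and applying the Cauchy--Schwarz inequality. It uses no localization, no Gaussian variables and no previously known functional inequality. It also gives the sharper bound that Guo, Spielman and Zhang obtained from the theory of Lorentzian polynomials.
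\end{abstract}

\section{Introduction}
This paper concerns the relaxation to equilibrium of Ising models at high temperature. Given a symmetric $n\times n$ interaction matrix $J$ and an external field $h\in\RR^n$, the Ising measure on $\{\pm1\}^n$ is
\begin{equation}\label{eq:ising}
\nu(x)=\frac1Z\exp\left(\frac12\langle x,Jx\rangle+\langle h,x\rangle\right),
\end{equation}
with $Z$ chosen to make the total mass one. Let $X$ have law $\nu$, and let $X_{\sim i}$ stand for all of its coordinates except the $i$-th. The \emph{Glauber dynamics} redraws each spin at rate one from its conditional law given the others. It has spectral gap at least $\gamma$ exactly when every $\varphi:\{\pm1\}^n\to\RR$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\gamma\,\Var_\nu(\varphi)\le\cE_\nu(\varphi,\varphi):=\sum_{i=1}^n\EE_\nu\big(\varphi(X)-\EE_\nu[\varphi(X)\mid X_{\sim i}]\big)^2 .
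\end{equation}

Criteria of Dobrushin type involve only the absolute values $|J_{ij}|$, so they miss the cancellations present in spin glasses such as the Sherrington--Kirkpatrick (SK) model. Bauerschmidt and Bodineau \cite{BB} captured these cancellations through the spectral condition $0\preceq J\prec\Id$. Under it they proved a log-Sobolev inequality, for a Dirichlet form that can be much larger than $\cE_\nu$. Eldan, Koehler and Zeitouni \cite[Theorem 1]{EKZ} then showed that the same condition gives \eqref{eq:poincare} with $\gamma=1-\|J\|_{OP}$.

Three routes to this theorem are known to us. The first is stochastic localization. It is used in \cite{EKZ} to reduce to interactions of rank one, where a theorem of Wu \cite{Wu} applies, and it is developed further in \cite{AJKPV,CE,AKV}. The second, taken by Kumar, Sarkar, Tian and Zhu \cite[Appendix C.2]{KSTZ}, avoids stochastic calculus; see also \cite{HS}. It writes $\nu$ as a continuous mixture of product measures and checks that the mixing measure is strongly log-concave. It then combines a functional inequality for such measures with a transfer lemma and with tensorization. The third is due to Guo, Spielman and Zhang \cite[Theorem 3]{GSZ}. They consider the matrix
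\begin{equation}\label{eq:T}
T_{ij}=\tanh J_{ij}\quad(i\ne j),\qquad T_{ii}=0,
\end{equation}
prove \eqref{eq:poincare} with $\gamma=1-\lambda_{\max}(T)$, and observe that this contains the theorem of \cite{EKZ}. Their proof relies on a discrete Alexandrov--Fenchel inequality from the theory of Lorentzian polynomials.

The contribution of this paper is a direct proof of both bounds that needs none of these tools. We decompose the test function instead of the measure. A centered $\varphi$ is written as $\sum_i g_i$, where $g_i$ has conditional mean zero given $X_{\sim i}$. By Cauchy--Schwarz, \eqref{eq:poincare} follows once $\gamma\sum_i\EE_\nu g_i^2\le\EE_\nu\varphi^2$, and we are free to choose the decomposition. We obtain it from the Poisson equation of a \emph{different} chain, which jumps from $x$ to a neighbor $y$ at a rate proportional to $\sqrt{\nu(y)/\nu(x)}$. For this choice, $\EE_\nu[(1+T_{ij}X_iX_j)g_ig_j]$ is a sum of squares whenever $i\neq j$, whatever the external field. Summing over pairs gives the required bound.

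The ingredients have a history. Solving a Poisson equation and applying Cauchy--Schwarz is H\"ormander's $L^2$ method \cite{Hor}, a standard way to prove the Brascamp--Lieb inequality \cite{BL}. Expanding the square of a discrete generator and discarding squared second differences is the Bochner method of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. It has been used with square-root rates in \cite{BCDP,EHMT}, and with positive semidefiniteness conditions in \cite{KKO,GJMPPS}. Closest to our computation are the works of Wang \cite{Wang} and of Boban, Li and Oveis Gharan \cite{BLO}, who treat the SK model by two-spin estimates for the Glauber generator itself. In particular, the signs $x_ix_j$ enter the zero-field case of \cite[Section 1.3]{BLO} much as they do here. The comparison of $T$ with $J$ that ends our proof is taken from \cite{GSZ}. What we have not found in the literature is the use of duality to replace the Glauber generator by one for which the two-spin estimate comes from an exact identity. Our argument concerns variance only, and does not give the entropy inequalities of \cite{AJKPV,CE,AKV,KSTZ}.

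Section \ref{sec:poincare} contains Theorem \ref{thm:main} and its entire proof. The remaining sections record consequences: a mixing time bound in Section \ref{sec:mixing}, a matrix-weighted form of the inequality in Section \ref{sec:BL}, and two spin glass examples in Section \ref{sec:examples}.

\section{Poincar\'e inequality}\label{sec:poincare}
From now on $\EE$ denotes expectation under $\nu$, and we identify a function on $\{\pm1\}^n$ with its value at $X$. We use the discrete derivative
\[
\partial_if(x)=\tfrac12\big(f(x_{\sim i},x_i=1)-f(x_{\sim i},x_i=-1)\big).
\]
The operators $\partial_i$ commute, and neither $\partial_if$ nor $f-x_i\partial_if$ depends on $x_i$.

\begin{theorem}\label{thm:main}
Let $J$ be symmetric, let $h\in\RR^n$, and define $\nu$ and $T$ by \eqref{eq:ising} and \eqref{eq:T}. Then every $\varphi:\{\pm1\}^n\to\RR$ satisfies
\begin{equation}\label{eq:mainT}
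(1-\lambda_{\max}(T))\,\Var_\nu(\varphi)\le\cE_\nu(\varphi,\varphi).
\end{equation}
If $0\preceq J\prec\Id$, then $\lambda_{\max}(T)\le\|J\|_{OP}$, and therefore
\begin{equation}\label{eq:mainJ}
(1-\|J\|_{OP})\,\Var_\nu(\varphi)\le\cE_\nu(\varphi,\varphi).
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma=1-\lambda_{\max}(T)$. In proving \eqref{eq:mainT} we may assume that $\gamma>0$ and $\EE\varphi=0$. Define
\[
c_i(x)=\exp\Big(-h_ix_i-\sum_{k\ne i}J_{ik}x_ix_k\Big),\qquad L_if=c_i\,x_i\,\partial_if,\qquad L=\sum_{i=1}^nL_i .
\]
Multiplying $\nu$ by $c_i$ deletes from the exponent in \eqref{eq:ising} every term that depends on $x_i$ (the diagonal terms are constant). Hence $\nu\cdot L_if$ is odd in $x_i$, and so
\begin{equation}\label{eq:orth}
\EE[\psi\,L_if]=0\qquad\text{whenever $\psi$ does not depend on $x_i$.}
\end{equation}
Taking $\psi=1$ gives $\EE[Lf]=0$. Taking $\psi=f-x_i\partial_if$ gives $\EE[fLf]=\sum_i\EE[c_i(\partial_if)^2]$, which is positive unless $f$ is constant. Thus $L$ is an injective linear map of the finite-dimensional space of mean-zero functions into itself, so it is onto. Choose $f$ with $Lf=\varphi$ and set $g_i=L_if$, so that $\varphi=\sum_ig_i$.

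Fix $i\ne j$. Multiplying $\nu$ by $c_ic_j$ subtracts the term $J_{ij}x_ix_j$ from the exponent twice, so the positive function $w=\nu\,c_ic_j\,e^{J_{ij}x_ix_j}$ depends on neither $x_i$ nor $x_j$. Summing over these two spins, with the others held fixed, we get
\begin{equation}\label{eq:square}
\sum_{x_i,x_j}\nu\,e^{J_{ij}x_ix_j}g_ig_j
=w\Big(\sum_{x_j}x_j\,\partial_if\Big)\Big(\sum_{x_i}x_i\,\partial_jf\Big)
=4w\,(\partial_i\partial_jf)^2\ge0 .
\end{equation}
Now sum over the other spins, and use $e^{J_{ij}x_ix_j}=\cosh(J_{ij})(1+T_{ij}x_ix_j)$. With $v_i=x_ig_i$, the result is $\EE[g_ig_j]\ge-T_{ij}\,\EE[v_iv_j]$. Since $g_i^2=v_i^2$, it follows that
\begin{equation}\label{eq:bochner}
\EE\varphi^2=\sum_{i,j}\EE[g_ig_j]\ge\EE\langle v,(\Id-T)v\rangle\ge\gamma\sum_i\EE g_i^2 .
\end{equation}
By \eqref{eq:orth}, the Cauchy--Schwarz inequality and \eqref{eq:bochner},
\[
(\EE\varphi^2)^2=\Big(\sum_i\EE\big[(\varphi-\EE[\varphi\mid X_{\sim i}])\,g_i\big]\Big)^2
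\le\cE_\nu(\varphi,\varphi)\sum_i\EE g_i^2
\le\cE_\nu(\varphi,\varphi)\,\frac{\EE\varphi^2}{\gamma},
\]
which proves \eqref{eq:mainT}.

Finally, let $0\preceq J\prec\Id$. Then $J^2\preceq J$, so $\sum_jJ_{ij}^2\le J_{ii}$ for each $i$. Also $|t-\tanh t|=\int_0^{|t|}\tanh^2s\,ds\le\int_0^{|t|}s\,ds\le t^2$ for all real $t$. Hence, for every $u\in\RR^n$,
\[
\langle u,Tu\rangle\le\sum_{i\ne j}J_{ij}u_iu_j+\sum_{i\ne j}J_{ij}^2\,\frac{u_i^2+u_j^2}{2}\le\langle u,Ju\rangle .
\]
So $\lambda_{\max}(T)\le\|J\|_{OP}$, and \eqref{eq:mainJ} follows.
\end{proof}

\begin{remark}
If $y$ is $x$ with its $i$-th spin flipped, then $c_i(x)=\sqrt{\nu(y)/\nu(x)}$, so $-L$ generates the chain described in the introduction. In the zero-field SK model its rates can be exponentially large in $\sqrt n$. As explained in \cite[Appendix A]{EKZ}, rates of this size are what prevents a direct passage from the inequality of \cite{BB} to the Glauber dynamics. They do no harm above, because the two Dirichlet forms are never compared. The two chains are linked only through \eqref{eq:orth}.
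\end{remark}

\section{Consequences for mixing time}\label{sec:mixing}
We include the usual deduction of a mixing time bound, which recovers \cite[Theorem 11]{EKZ}. The Glauber semigroup is $P_t=e^{t\cL}$, where $\cL\varphi=\sum_i(\EE[\varphi\mid X_{\sim i}]-\varphi)$. The operator $\cL$ is self-adjoint in $L^2(\nu)$, and $-\EE[\varphi\,\cL\varphi]=\cE_\nu(\varphi,\varphi)$.

\begin{theorem}\label{thm:mixing}
Suppose that $0<\gamma\le1-\lambda_{\max}(T)$; if $0\preceq J\prec\Id$, one may take $\gamma=1-\|J\|_{OP}$. Then for $\epsilon\in(0,1)$ we have $\max_x\|P_t(x,\cdot)-\nu\|_{TV}\le\epsilon$ whenever
\[
t\ge\frac1\gamma\left(\frac{1+\|J\|_{OP}}{2}\,n+|h|_1+\log\frac1\epsilon\right).
\]
\end{theorem}

\begin{proof}
Let $\rho_t$ be the density of $P_t(x,\cdot)$ with respect to $\nu$. By reversibility $\rho_t=P_t\rho_0$, so Theorem \ref{thm:main} gives $\frac{d}{dt}\Var_\nu(\rho_t)=-2\cE_\nu(\rho_t,\rho_t)\le-2\gamma\Var_\nu(\rho_t)$. As $\Var_\nu(\rho_0)\le1/\nu(x)$,
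\[
\|P_t(x,\cdot)-\nu\|_{TV}=\tfrac12\EE|\rho_t-1|\le e^{-\gamma t}\nu(x)^{-1/2}.
\]
The exponent in \eqref{eq:ising} is at most $\frac n2\|J\|_{OP}+|h|_1$ in absolute value. Hence $\nu(x)\ge2^{-n}e^{-n\|J\|_{OP}-2|h|_1}$, and the claim follows.
\end{proof}

\section{A Brascamp--Lieb type inequality}\label{sec:BL}
The last inequality in \eqref{eq:bochner} replaces the matrix $\Id-T$ by its smallest eigenvalue. If we keep the matrix, we obtain a discrete analogue of the inequality of \cite{BL}, with $\Id-T$ in the role of the Hessian. Write $\nabla\varphi=(\partial_1\varphi,\dots,\partial_n\varphi)$.

\begin{theorem}\label{thm:BL}
If $\lambda_{\max}(T)<1$, then every $\varphi:\{\pm1\}^n\to\RR$ satisfies
\[
\Var_\nu(\varphi)\le\EE\big\langle\nabla\varphi,(\Id-T)^{-1}\nabla\varphi\big\rangle .
\]
\end{theorem}

\begin{proof}
Assume $\EE\varphi=0$, and take $g_i$ and $v_i$ from the proof of Theorem \ref{thm:main}. By \eqref{eq:orth} with $\psi=\varphi-x_i\partial_i\varphi$, we have $\EE\varphi^2=\sum_i\EE[\varphi g_i]=\EE\langle\nabla\varphi,v\rangle$. Cauchy--Schwarz gives
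\[
(\EE\varphi^2)^2\le\EE\big\langle\nabla\varphi,(\Id-T)^{-1}\nabla\varphi\big\rangle\cdot\EE\langle v,(\Id-T)v\rangle,
\]
and the last factor is at most $\EE\varphi^2$ by \eqref{eq:bochner}.
\end{proof}

Linear test functions give the following bound, which also follows from \cite[Lemma 7]{GSZ}.

\begin{corollary}
If $\lambda_{\max}(T)<1$, then $\mathrm{Cov}_\nu(X)\preceq(\Id-T)^{-1}$ for every external field.
\end{corollary}

\section{Some examples}\label{sec:examples}
We apply \eqref{eq:mainT} to the two models considered in \cite{EKZ}. Probabilities here refer to the disorder, and limits are taken as $n\to\infty$.

\paragraph{The SK model.} Fix $\beta>0$. Let $J$ be symmetric with zero diagonal and with independent $\mathcal N(0,\beta^2/n)$ entries above it. Then $\lambda_{\max}(J)\to2\beta$ in probability \cite{AGZ}. With high probability $\max_{i,j}|J_{ij}|=O(\sqrt{(\log n)/n})$, and so $\|J-T\|_{OP}\le n\max_{i,j}|J_{ij}|^3=o(1)$. For $\beta<1/2$, the spectral gap is therefore at least $1-2\beta-o(1)$ with high probability, simultaneously for all external fields. This is the bound of \cite[Corollary 4]{GSZ}; the range $\beta<1/2$ was reached earlier in \cite{Wang}. By comparison, \eqref{eq:mainJ} covers $\beta<1/4$ after a shift of the diagonal. Results beyond our range appear in \cite{BLO} and, for all $\beta<1$ at zero field, in \cite{OAI}.

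\paragraph{The diluted SK model ($d$-regular).} Fix $d\ge3$ and $\beta>0$. Let $J=\beta A$, where $A$ is the adjacency matrix of a uniformly random $d$-regular graph with independent uniform signs on its edges. With high probability $\|A\|_{OP}\le2\sqrt{d-1}+o(1)$; see \cite{MOP} and the references in \cite[Section 5]{EKZ}. Here $T=\tanh(\beta)A$. So if $\tanh\beta<1/(2\sqrt{d-1})$, then with high probability the spectral gap is bounded away from zero, uniformly in the external field. The range obtained in \cite{EKZ} is $\beta<1/(4\sqrt{d-1})$.

\begin{thebibliography}{99}

\bibitem{AJKPV}
N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong.
Entropic independence in high-dimensional expanders: Modified log-Sobolev inequalities for fractionally log-concave polynomials and the Ising model.
arXiv:2106.04105, 2021.

\bibitem{AKV}
N. Anari, F. Koehler, and T.-D. Vuong.
Trickle-down in localization schemes and applications.
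arXiv:2407.16104, 2024.

\bibitem{AGZ}
G. W. Anderson, A. Guionnet, and O. Zeitouni.
{\em An Introduction to Random Matrices}.
Cambridge University Press, 2010.

\bibitem{BB}
R. Bauerschmidt and T. Bodineau.
A very simple proof of the LSI for high temperature spin systems.
{\em Journal of Functional Analysis}, 276(8):2582--2588, 2019.

\bibitem{BLO}
M. Boban, A. Li, and S. Oveis Gharan.
Rank-1-perturbed trickledown theorems: Mixing time of Glauber dynamics for the Sherrington--Kirkpatrick model up to $\beta\le\frac12+\varepsilon$.
arXiv:2609.13138, 2026.

\bibitem{BCDP}
A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta.
Spectral gap estimates for interacting particle systems via a Bochner-type identity.
{\em Journal of Functional Analysis}, 232:222--258, 2006.

\bibitem{BL}
H. J. Brascamp and E. H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
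{\em Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{CE}
Y. Chen and R. Eldan.
Localization schemes: A framework for proving mixing bounds for Markov chains.
arXiv:2203.04163, 2022.

\bibitem{EKZ}
R. Eldan, F. Koehler, and O. Zeitouni.
A spectral condition for spectral gap: Fast mixing in high-temperature Ising models.
{\em Probability Theory and Related Fields}, 182:1035--1051, 2022. Numbering refers to arXiv:2007.08200.

\bibitem{EHMT}
M. Erbar, C. Henderson, G. Menz, and P. Tetali.
Ricci curvature bounds for weakly interacting Markov chains.
{\em Electronic Journal of Probability}, 22, 2017.

\bibitem{HS}
{\em Functional inequalities for spin systems via the Hubbard--Stratonovich transformation}.
arXiv:2612.32699, 2026.

\bibitem{GJMPPS}
A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller.
A simple proof of rapid mixing on random regular graphs beyond uniqueness.
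arXiv:2606.27545, 2026.

\bibitem{GSZ}
H. Guo, D. A. Spielman, and X. Zhang.
Subgaussian vector balancing by an Ising model.
arXiv:2610.18639, 2026.

\bibitem{Hor}
L. H\"ormander.
$L^2$ estimates and existence theorems for the $\bar\partial$ operator.
{\em Acta Mathematica}, 113:89--152, 1965.

\bibitem{KKO}
Y. Kondratiev, T. Kuna, and N. Ohlerich.
Spectral gap for Glauber type dynamics for a special class of potentials.
{\em Electronic Journal of Probability}, 18, 2013.

\bibitem{KSTZ}
S. Kumar, P. Sarkar, K. Tian, and Y. Zhu.
Posterior sampling in Gaussian mixture models beyond the clusterability threshold.
arXiv:2612.29319, 2026.

\bibitem{MOP}
S. Mohanty, R. O'Donnell, and P. Paredes.
Explicit near-Ramanujan graphs of every degree.
In {\em Proceedings of the 52nd Annual ACM SIGACT Symposium on Theory of Computing}, pages 510--523, 2020.

\bibitem{OAI}
OpenAI.
A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase.
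Preprint, github.com/openai/math, 2026.

\bibitem{Wang}
S. Wang.
Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$.
arXiv:2608.22159, 2026.

\bibitem{Wu}
L. Wu.
Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition.
{\em The Annals of Probability}, 34(5):1960--1989, 2006.

\end{thebibliography}

\end{document}
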